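# Large-scale nonlinear stochastic system optimization using dual decomposition with a vanishing duality gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $I$ agents with nonlinear stochastic dynamics and nonconvex costs, coupled by resource budgets that must hold almost surely. The horizon is fixed, the data are smooth, and the disturbances are independent with smooth, compactly supported densities. The budgets are at least proportional to $I$, the upper control bounds are inactive, and each agent satisfies a twist condition. We prove that the total duality gap, with multipliers adapted to the disturbances, is $O(1/I)$, although there are infinitely many coupling constraints. This order is sharp, and without the twist condition the gap need not vanish. We then analyze an algorithm in which a coordinator broadcasts $O(\log I)$ price vectors per step and each agent solves its own dynamic program exactly. It is feasible, and its total loss against the best centralized policy is bounded. The loss is $O(1/I)$ under strict complementarity and additional smoothness. For a replicated finite population, it tends to zero for almost every budget without these additional conditions.

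**Keywords:** Multi-agent system; Nonlinear stochastic control; Duality gap; Coupling constraint

## 1. Introduction

Resource allocation among many dynamic agents arises in power systems, robotics and workload management. Centralized dynamic programming is impractical for such systems, because the state dimension grows with the number $I$ of agents. Dual decomposition replaces the shared constraints by prices and lets each agent optimize separately.

Rokhforoz, Kebriaei and Nili Ahmadabadi [1] combine dual decomposition with approximate dynamic programming for linear dynamics and strongly convex costs. They leave two questions open for nonlinear dynamics: how large is the duality gap, and can the problem still be solved by decomposition? Their multipliers are constant vectors, which enforce a random constraint only in the mean. An almost sure constraint requires a price process, as is known in the convex case [2,3].

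For nonconvex problems with finitely many coupling constraints, the Shapley–Folkman lemma bounds the gap in terms of the number of constraints [4]. Smoothness can make the gap vanish [5–7]. In particular, for a smooth coupling cost of dimension $m$, Bonnans et al. [6] obtain a total gap of order $\min\{m,I\}/I$. A stochastic problem has one constraint per scenario, so $m$ is infinite and this estimate does not tend to zero. The gaps of different stochastic decompositions are compared in [8]. For convex aggregative stochastic control, [9] obtains a bounded total loss.

A second line of work uses constant prices in weakly coupled Markov decision processes [10]. For finite-state restless bandits the total loss is $O(\sqrt I)$ [11]. It is exponentially small, apart from rounding, in nondegenerate models, where the relaxed solution is locally affine [12]. It is polylogarithmic in degenerate models with a unique relaxed solution [13]. Estimates that correspond to a bounded total error are known for smooth convex models [14], average-reward models [15] and regular mean field control [16]. With continuous states, the constant-price bound can itself be off by a constant (Section 6). Comparison with that bound alone therefore cannot prove a vanishing loss.

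In this paper, we answer both questions of [1] for a fixed horizon, under Assumptions 1–4 below. These require smooth data, independent disturbances with smooth densities, budgets of order at least $I$, inactive upper control bounds, and a twist condition. The agents may all be different, and their optimal feedback laws may be discontinuous. Every bound concerns the total cost, so an error $O(1/I)$ is $O(1/I^2)$ per agent. The contributions are as follows.

- The duality gap with adapted prices is $O(1/I)$. At suitable prices, no agent can gain more than $O(1/I^2)$ by leaving the social optimum (Theorem 1).
- With exact local dynamic programming, recomputing constant prices at each step and rescaling the requests gives a feasible policy with bounded loss (Theorem 2).
- This loss is $O(1/I)$ under strict complementarity and additional smoothness (Corollary 1). For a replicated finite population it tends to zero for almost every budget (Theorem 4).
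- Examples show that the order of the gap is sharp, and that neither the twist condition nor the words "almost every" can be dropped.

Several ingredients are borrowed. Recomputing prices is standard [12,14], and [3] shows that it is exactly optimal for linear–quadratic–Gaussian agents. That a certainty-equivalent policy can be more accurate than its value estimate goes back to small-noise control [17]. The twist condition is adapted from optimal transport [18], and the leave-one-out argument from learning theory [19].

Section 2 formulates the problem, Section 3 introduces its dual, and Section 4 gives the algorithm. The main results are proved in Section 5. Section 6 contains the examples, and Section 7 concludes.

*Notations:* A superscript $i$ denotes an agent, and a symbol without it is the stacked vector. A subscript $k$ denotes a coordinate. We write $|\cdot|$ for the Euclidean norm, $\|x\|_1=\sum_i|x^i|$, and $\theta^\pm=\max\{\pm\theta,0\}$ componentwise. The positive constants $C,c$ may change from line to line. In the general results they depend only on $p,q,N,K,L,\bar u$ defined below, and never on $I$.

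## 2. System model and problem formulation

Agent $i\in\{1,\dots,I\}$ has state $x^i(n)\in\mathbb R^p$ and control $u^i(n)\in\mathcal U=[0,\bar u]^q$. Its dynamics are

$$x^i(n)=y^i(n)+w^i(n),\qquad y^i(n+1)=f^i\big(x^i(n),u^i(n)\big),\tag{1}$$

where $y^i(1)$ is given. Let $\mathcal F_n$ be generated by the disturbances of all agents up to step $n$. A policy is a control process adapted to $(\mathcal F_n)$. The cost of agent $i$ is

$$J^i(u^i)=\mathbf E\Big[U_N^i(x^i(N))+\sum_{n=1}^{N-1}U^i(x^i(n),u^i(n))\Big].$$

The social problem is

$$J^*=\min_u J(u),\quad J(u)=\sum_iJ^i(u^i),\qquad\text{s.t. }\ \sum_iu^i(n)\le b(n)\ \text{ a.s.},\quad n=1,\dots,N-1.\tag{2}$$

Thus $J^*$ is the value for a controller that observes every agent. The functions $f^i,U^i$ may also depend on $n$.

**Assumption 1.** The $w^i(n)$ are independent. Their densities $\rho^i$ are $C^1$, vanish outside the ball of radius $K$, and satisfy $|\nabla\rho^i|\le K$.

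**Assumption 2.** The functions $f^i,U^i,U^i_N$ are $C^2$, with first and second derivatives bounded by $K$. The budgets satisfy $b_k(n)\ge I/K$.

Let $L$ be a Lipschitz constant, with respect to $x^i(n)$, of the cost incurred from step $n$ onward when controls and disturbances are held fixed. Let $\mathcal Y^i$ be the closed convex hull of $y^i(1)$ and the range of $f^i$. Put $\mathcal X^i=\mathcal Y^i+\operatorname{supp}\rho^i$ and

$$H^i(x,u,z)=U^i(x,u)+z^\top f^i(x,u).$$

In the next two assumptions, $x,x'\in\mathcal X^i$, $u,u'\in\mathcal U$ and $|z|,|z'|\le L$. We write $H$ and $H'$ for $H^i$ at $(x,u,z)$ and $(x',u',z')$.

**Assumption 3 (inactive upper bounds).** If $u_k\ge\bar u/2$, then $\partial H/\partial u_k>0$.

**Assumption 4 (twist).** If $\epsilon\ge0$ and $(\nabla_uH-\nabla_uH')^\top(u-u')\le\epsilon|u-u'|$, then

$$|u-u'|\le K\big(\epsilon+|x-x'|+|\nabla_xH-\nabla_xH'|\big).\tag{3}$$

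**Remark 1.** Assumption 4 says that two different controls that are stationary at the same state and price give different marginal costs of the state. It holds in the following cases.

(a) Let $f=f_0(x)+Bu$ and $U=\ell(x)+h(u)$, where $h$ is $\mu$-strongly convex and $Df_0$ has a bounded inverse. The premise gives $\mu|u-u'|\le\epsilon+\|B\||z-z'|$, and $\nabla_xH=\nabla\ell+Df_0^\top z$ controls $z-z'$. Neither $\ell$ nor $U_N$ needs to be convex. Assumption 3 also holds if $h$ is separable and $\bar u$ is large.

(b) Let $f=x+\tau(f_0(x)+G(x)u)$ and $U=\tau U_0(x,u)$, where $U_0$ is $\mu$-strongly convex in $u$, $N\tau$ is bounded and $\tau$ is small. Then (3) follows from

$$\tau\mu|u-u'|\le\epsilon+O(\tau)(|x-x'|+|z-z'|),$$
$$|z-z'|\le2|\nabla_xH-\nabla_xH'|+O(\tau)(|x-x'|+|u-u'|).$$

(c) Let the dynamics and costs be otherwise arbitrary, but let a block $\xi$ of the state be a pure disturbance that enters only through a cost term $\xi^\top u$. Then $u$ is a block of $\nabla_xH$.

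The reachable states are bounded. Functions with unbounded derivatives, such as quadratic state costs, can therefore be modified outside the reachable set to meet Assumption 2.

## 3. Dual decomposition method

For a bounded adapted price process $\lambda(n)\in\mathbb R_+^q$, define

$$\mathcal L^i(u^i,\lambda)=J^i(u^i)+\mathbf E\sum_n\lambda(n)^\top u^i(n),\qquad D(\lambda)=\sum_i\min_{u^i}\mathcal L^i(u^i,\lambda)-\mathbf E\sum_n\lambda(n)^\top b(n).\tag{4}$$

A minimizer of $\mathcal L^i(\cdot,\lambda)$ is called a best response. Best responses and solutions of (2) exist by dynamic programming and measurable selection, since $\mathcal U$ is compact and the data are continuous. All selections below are taken measurable.

Let $D^*$ be the supremum of $D$ over all such price processes, and $D^c$ its supremum over constant, that is nonrandom, price sequences. Weak duality gives $D^c\le D^*\le J^*$. The duality gap is $J^*-D^*$.

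## 4. Combination of local dynamic programming and dual decomposition

An adapted price depends on the history of the whole population, so it cannot be tabulated. The algorithm instead uses a vector $\lambda=(\lambda(n),\dots,\lambda(N-1))$ and recomputes it at each step $n$. Objects indexed by $n$ use only the components of $\lambda$ and $b$ from step $n$ onward.

Starting from $v_N^i=U^i_N$, agent $i$ computes

$$\begin{aligned}
\bar v^i_{n+1}(y,\lambda)&=\mathbf E\,v^i_{n+1}(y+w^i,\lambda),\\
Q^i_n(x,u,\lambda)&=U^i(x,u)+\lambda(n)^\top u+\bar v^i_{n+1}(f^i(x,u),\lambda),\\
v^i_n(x,\lambda)&=\min_{u\in\mathcal U}Q^i_n(x,u,\lambda).
\end{aligned}\tag{5}$$

Put $A^i_n=Q^i_n-v^i_n\ge0$. For $x^i\in\mathcal X^i$ and $y^i\in\mathcal Y^i$, define the concave functions of $\lambda$

$$F_n(x,\lambda)=\sum_iv^i_n(x^i,\lambda)-\lambda^\top b,\qquad\bar F_n(y,\lambda)=\sum_i\bar v^i_n(y^i,\lambda)-\lambda^\top b.\tag{6}$$

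Their maxima over $\lambda\ge0$ are denoted by $W_n(x)$ and $\bar W_n(y)$. By Lemma 4, the maximizers $\lambda_n(x)$ and $\bar\lambda_n(y)$ are unique and lie in a fixed box.

**Algorithm 1.** At each step $n=1,\dots,N-1$:

1. Each agent observes its own state $x^i$.
2. The coordinator finds $\lambda\ge0$ with $|\lambda-\lambda_n(x)|\le1/I$ by the ellipsoid method. For each trial price, it needs only the sums of the values $v^i_n$ and of their supergradients.
3. Each agent requests any minimizer $\tilde u^i$ of $Q^i_n(x^i,\cdot,\lambda)$. Let $S=\sum_i\tilde u^i$.
4. If $\lambda_k(n)>1/I$ or $S_k>b_k(n)$, the coordinator sets $s_k=\min\{2,b_k(n)/S_k\}$, with $s_k=2$ when $S_k=0$. Otherwise it sets $s_k=1$.
5. Agent $i$ applies $\hat u^i_k(n)=s_k\tilde u^i_k$.

We assume that (5), whose state dimension is $p$, is solved exactly. Agents break ties without any coordination.

## 5. Duality gap and optimality

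We first bound the duality gap and then analyze Algorithm 1. The lemmas hold under Assumptions 1–4 and are proved in the Appendix.

### 5.1. Duality gap

Given a policy of agent $i$, set $P^i(N)=\nabla U^i_N(x^i(N))$ and

$$z^i(n)=\mathbf E[P^i(n+1)\mid\mathcal F_n],\qquad(P^i(n),\gamma^i(n))=(\nabla_xH^i,\nabla_uH^i)\big(x^i(n),u^i(n),z^i(n)\big).\tag{7}$$

**Lemma 1.** (a) For any other policy $u'^i$,

$$\Big|J^i(u'^i)-J^i(u^i)-\mathbf E\sum_n\gamma^i(n)^\top(u'^i(n)-u^i(n))\Big|\le C\,\mathbf E\sum_n|u'^i(n)-u^i(n)|^2.\tag{8}$$

If $x^i(n)$ is shifted by $h$ and the controls are kept as the same random variables, the conditional expected remaining cost changes by $P^i(n)^\top h$, with error at most $C|h|^2$.

(b) A best response to $\lambda\ge0$ satisfies, almost surely for all $n$ and $k$,

$$u^i_k(n)<\bar u/2,\qquad\gamma^i_k(n)+\lambda_k(n)\ge0,\qquad\big(\gamma^i_k(n)+\lambda_k(n)\big)u^i_k(n)=0.\tag{9}$$

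Parts (a) and (b) also hold for problems started at a later step from a state in $\mathcal X^i$.

(c) Let $u^*$ solve (2), and set $\lambda^*_k(n)=\max_i(-\gamma^{*i}_k(n))^+$. Then every $u^{*i}$ satisfies (9) with $\lambda^*$, and $\lambda^*(n)^\top(b(n)-\sum_iu^{*i}(n))=0$ almost surely.

**Lemma 2.** Let $V:\mathbb R^{pI}\to\mathbb R$ be $L$-Lipschitz for $\|\cdot\|_1$, and let $V-\frac M2|\cdot|^2$ be concave, where $M\le C$. Fix $y$ and put $x=y+w(n)$.

(a) For all $h$ and $k$, $\ \mathbf E|\partial_kV(x+h)-\partial_kV(x)|\le C\|h\|_1$.

(b) Suppose that random variables $P$ and $\delta\ge0$ satisfy $V(x+te_k)\le V(x)+tP+Ct^2+\delta$ for all $t$. Then $\mathbf E|P-\partial_kV(x)|\le C\sqrt{\mathbf E\delta}$.

**Theorem 1.** Under Assumptions 1–4, $\ 0\le J^*-D^*\le C/I$. Moreover, let $u^*,\lambda^*$ be as in Lemma 1(c). Every best response $u'^i$ to $\lambda^*$ satisfies

$$\varepsilon^i:=\mathcal L^i(u^{*i},\lambda^*)-\mathcal L^i(u'^i,\lambda^*)\le\frac C{I^2},\qquad d:=\mathbf E\sum_n|u'^i(n)-u^{*i}(n)|\le\frac CI.\tag{10}$$

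**Proof.** Complementarity gives $J^*-D(\lambda^*)=\sum_i\varepsilon^i$, so it suffices to prove (10). Both quantities in (10) are at most $C$, so we may assume $I\ge2K\bar u$. Fix $i$ and put $\Delta=u'^i-u^{*i}$.

*Step 1: the other agents absorb the deviation.* Fix $n,k$, omit them from the notation, and let $S=\sum_{j\ne i}u^{*j}$. If $\lambda^*>0$ or $S+u'^i>b$, set $s=(b-u'^i)/S$. Otherwise set $s=1$. Define $u'^j=su^{*j}$ for $j\ne i$.

In the first case, $S\ge b-\bar u\ge I/(2K)\ge\bar u$ and $|s-1|S\le|\Delta|$. Hence $0\le s\le2$, and the joint policy $u'$ is feasible by (9). In both cases,

$$\sum_{j\ne i}|u'^j-u^{*j}|\le|\Delta|,\qquad\sum_{j\ne i}|u'^j-u^{*j}|^2\le\frac{C|\Delta|}I,$$
$$\sum_{j\ne i}\gamma^{*j}(u'^j-u^{*j})=-\lambda^*(s-1)S=\lambda^*\Delta.$$

Apply (8) to the agents $j\ne i$ and add the change in the cost of agent $i$. This gives

$$0\le\Gamma:=J(u')-J^*\le-\varepsilon^i+Cd/I.\tag{11}$$

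*Step 2: a nearly optimal policy has nearly optimal costates.* Let $V_n(x)$ be the optimal centralized cost from step $n$. The constraints do not involve the states, so $V_n$ is an infimum over a set of policies that does not depend on $x$. The cost of each policy is a sum over agents, and its Hessian in $x$ is block diagonal and bounded by $C$. Thus $V_n$ satisfies the hypotheses of Lemma 2.

Let $\delta_n\ge0$ be the conditional expected remaining cost of $u'$ at step $n$, minus $V_n(x'(n))$. Following $u'$ before step $n$ and acting optimally afterward costs $J(u')-\mathbf E\delta_n\ge J^*$. Hence $\mathbf E\delta_n\le\Gamma$.

The remaining controls of $u'$ are still feasible if $x'^i(n)$ is shifted. By Lemma 1(a), each coordinate of $P'^i(n)$ therefore satisfies the hypothesis of Lemma 2(b) with $\delta=\delta_n$. The same holds for $P^{*i}(n)$ at $x^*(n)$, with $\delta=0$.

The vector $x'(n)-x^*(n)=y'(n)-y^*(n)$ is $\mathcal F_{n-1}$-measurable. Apply both parts of Lemma 2 conditionally on $\mathcal F_{n-1}$, and then Jensen's inequality:

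$$\mathbf E|P'^i(n)-P^{*i}(n)|\le C\sqrt\Gamma+C\,\mathbf E\|x'(n)-x^*(n)\|_1.$$

By (1) and Step 1, $\|x'(n)-x^*(n)\|_1\le C\sum_{m<n}|\Delta(m)|$.

*Step 3: the costates determine the controls.* Both $u'^i$ and $u^{*i}$ satisfy (9) with the same price. Therefore $(\gamma'^i(n)-\gamma^{*i}(n))^\top\Delta(n)\le0$. Assumption 4 with $\epsilon=0$ and Step 2 give

$$\mathbf E|\Delta(n)|\le C\sqrt\Gamma+C\sum_{m<n}\mathbf E|\Delta(m)|.$$

Induction on $n$ yields $d^2\le C\Gamma$. Together with (11), this gives $d\le C/I$, and then $\varepsilon^i\le Cd/I\le C/I^2$. □

**Remark 2.** This proof uses no law of large numbers. It remains valid for bounded disturbances that are correlated across agents, provided that they are independent over time and that their joint density satisfies $\int|\partial_k\rho|\le C$ for every coordinate $k$.

### 5.2. Optimality of Algorithm 1

An agent's optimal control can jump when its state or the price changes. The next lemma shows that it is nevertheless Lipschitz on average. We omit the indices $i$ and $n\le N-1$.

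**Lemma 3.** (a) The gradient of $Q$ is $C$-Lipschitz. For $y\in\mathcal Y^i$ and any $\lambda$, the minimizer $u$ of $Q(y+w,\cdot,\lambda)$ is almost surely unique. Moreover, $\nabla\bar v(y,\lambda)=\mathbf E\nabla_{(x,\lambda)}Q(y+w,u,\lambda)$, and this gradient is $C$-Lipschitz.

(b) For $r>0$ there is a continuous function $\kappa_r(x,\lambda)\ge r$ such that $\mathbf E\kappa_r(y+w,\lambda)\le Cr$ for all $y,\lambda$, with the following property. If $x\in\mathcal X^i$, $u$ minimizes $Q(x,\cdot,\lambda)$, and $|x'-x|+|\lambda'-\lambda|\le r$, then

$$|u'-u|\le\kappa_r(x,\lambda)+CA(x',u',\lambda')/r\qquad\text{for all }u'\in\mathcal U.\tag{12}$$

A *slope* of $v$ at $(x,\lambda)$ is a convex combination of the vectors $\nabla_{(x,\lambda)}Q(x,u,\lambda)$ over minimizers $u$. By Danskin's theorem, the supergradients of $v(x,\cdot)$ are the $\lambda$-blocks of the slopes. By (5) and Lemma 3(a), they are convex combinations of expected consumption vectors of optimal policies. In the situation of (12),

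$$\text{any slopes at }(x,\lambda)\text{ and }(x',\lambda')\text{ differ by at most }C\kappa_r(x,\lambda).\tag{13}$$

Let $\Lambda=K(1+L)$, and let $\mathcal B$ be the box of prices with coordinates in $[0,\Lambda+1]$. Let $F$ be either function in (6). A *certificate* for $F$ consists of $\lambda\in\mathcal B$, supergradients $g^i$ of the agents' terms at $\lambda$, and a slack $\sigma\ge0$ with $\lambda^\top\sigma=0$. Its *residual* is $e=\sum_ig^i+\sigma-b$.

It is convenient to record price and slack in one vector $\theta=\lambda-\sigma/I$. Let $\theta_n(y)$ be this vector at the maximizer of $\bar F_n(y,\cdot)$, and put $\theta^0=\theta_1(y(1))$. Define

$$\Psi^i_n(y^i,\theta)=\big(\nabla_y\bar v^i_n(y^i,\theta^+),\ \nabla_\lambda\bar v^i_n(y^i,\theta^+)+\theta^-\big).$$

Let $\Theta_n(y,\theta)$ be the average over $i$ of the second blocks. Then $\Theta_n(y,\theta_n(y))=b/I$.

**Lemma 4.** The function $F$ has a unique maximizer $\hat\lambda$ over $\lambda\ge0$, with coordinates at most $\Lambda$. On $\mathcal B$ we have $F(\lambda)\le F(\hat\lambda)-cI|\lambda-\hat\lambda|^2$. Every certificate satisfies

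$$|\lambda-\hat\lambda|\le C|e|/I,\qquad F(\hat\lambda)-F(\lambda)\le C|e|^2/I.\tag{14}$$

If $\theta^+\in\mathcal B$, then

$$|\theta-\theta_n(y)|\le C|\Theta_n(y,\theta)-b/I|.\tag{15}$$

We now separate the cost of the disturbances from the cost of the decisions. Write $y'=(f^i(x^i,u^i))_i$, and define

$$\phi_n(y)=\mathbf EW_n(y+w)-\bar W_n(y),\qquad a_n(x,u)=\sum_iU^i(x^i,u^i)+\bar W_{n+1}(y')-W_n(x).\tag{16}$$

Since $\bar W_1(y(1))=D^c$, telescoping gives, for every policy,

$$J(u)=D^c+\sum_{n=1}^{N-1}\mathbf E\big[\phi_n(y(n))+a_n(x(n),u(n))\big].\tag{17}$$

With $\hat\lambda=\lambda_n(x)$, definitions (5) and (6) also give

$$a_n(x,u)=\sum_iA^i_n(x^i,u^i,\hat\lambda)+\hat\lambda(n)^\top\Big(b(n)-\sum_iu^i\Big)+\big[\bar W_{n+1}(y')-\bar F_{n+1}(y',\hat\lambda)\big].\tag{18}$$

All three terms are nonnegative when $u$ is feasible.

Let $\mathcal R^i\subset\mathcal Y^i$ be the convex hull of the reachable values of $y^i(1),\dots,y^i(N)$. This set is bounded. We call the problem *$(\eta,R)$-regular* if, for all $i$, $n\le N-1$, $y\in\mathcal R^i$ and $|\theta-\theta^0|\le R$, some matrix $M$ satisfies

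$$|\Psi^i_n(y,\theta')-\Psi^i_n(y,\theta)-M(\theta'-\theta)|\le\eta\,(1+I|\theta'-\theta|^2)\qquad\text{for all }\theta'.\tag{19}$$

Thus $\eta$ measures how far an agent's mean response is from affine at the scale $I^{-1/2}$ of the price fluctuations.

**Lemma 5.** (a) We have $0\le\phi_n\le C$. If $\hat\theta=\hat\lambda-\hat\sigma/I$ comes from a certificate of $F_n(y+w,\cdot)$ with residual zero, then $\mathbf E|\hat\theta-\theta_n(y)|^2\le C/I$.

(b) There is $c_0>0$, independent of $I$, with the following property. Suppose that the problem is $(\eta,R)$-regular and $\eta\sqrt I\le c_0$. If $y,y'\in\prod_i\mathcal R^i$ and $|\theta_n(\cdot)-\theta^0|\le R$ on the segment joining them, then

$$|\phi_n(y)-\phi_n(y')|\le C(\eta+1/I)\|y-y'\|_1.$$

**Lemma 6.** The policy $\hat u$ of Algorithm 1 is feasible. Along its trajectory $(\hat x,\hat y)$,

$$\mathbf Ea_n(\hat x(n),\hat u(n))\le\frac CI,\qquad\mathbf E\|\hat u(n)-\tilde u(n)\|_1\le C,\qquad\mathbf E|\theta_n(\hat y(n))-\theta^0|^2\le\frac CI.$$

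**Lemma 7.** Let $u$ be feasible, with trajectory $(x,y)$, and put $\alpha=\sum_n\mathbf Ea_n(x(n),u(n))$. Then $\mathbf E\|y(n)-\hat y(n)\|_1\le C(1+\sqrt{I\alpha})$ for all $n$.

**Theorem 2.** Under Assumptions 1–4, Algorithm 1 is feasible, uses $O(\log(I+1))$ price broadcasts per step, and satisfies

$$D^c\le J^*\le J(\hat u)\le D^c+C.$$

**Proof.** Feasibility and the cost bound follow from (17) and Lemmas 5(a) and 6. On a fixed box, the ellipsoid method maximizes a concave function with Lipschitz constant $G$ to accuracy $\epsilon$ in $O(\log(2+G/\epsilon))$ evaluations [20, Section 2.2]. Here $G\le CI$. By Lemma 4, accuracy $\epsilon=c/I$ suffices for Step 2. □

**Theorem 3.** Under Assumptions 1–4, if the problem is $(\eta,R)$-regular with $0<R\le1$, then

$$J(\hat u)-J^*\le C\Big(I\eta^2+\frac1{IR^2}\Big).\tag{20}$$

**Proof.** If $\eta\sqrt I>c_0$, the claim follows from Theorem 2. Otherwise put $\omega=\eta+1/(RI)$ and $\ell_n=\|y^*(n)-\hat y(n)\|_1$. Let $\alpha$ be the quantity in Lemma 7 for $u^*$. By (15) and Lemma 3(a),

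$$|\theta_n(y)-\theta_n(y')|\le C_1\|y-y'\|_1/I.$$

Suppose that $|\theta_n(\hat y(n))-\theta^0|\le R/2$. If $\ell_n\le RI/(2C_1)$, Lemma 5(b) applies to the segment from $\hat y(n)$ to $y^*(n)$. If $\ell_n$ is larger, then $0\le\phi_n\le C\le C'\ell_n/(RI)$. In either case,

$$\phi_n(\hat y(n))-\phi_n(y^*(n))\le C\omega\ell_n.$$

By Lemma 6 and Chebyshev's inequality, the excluded event has probability at most $C/(IR^2)$. Subtract the identities (17) for the two policies and use Lemmas 6 and 7:

$$J(\hat u)-J^*\le\frac C{IR^2}+C\omega\big(1+\sqrt{I\alpha}\big)-\alpha.$$

Finally, $C\omega\sqrt{I\alpha}-\alpha\le C^2I\omega^2/4$, and $\omega\le I\omega^2$ because $\omega\ge1/I$. □

**Corollary 1.** In addition to Assumptions 1–4, suppose that for some $R\in(0,1]$:

- every coordinate of $\theta^0$ has modulus at least $2R$;
- for all $i,n$ and $y\in\mathcal R^i$, the map $\lambda\mapsto\nabla\bar v^i_n(y,\lambda)$ has a $K$-Lipschitz derivative within distance $2R$ of $(\theta^0)^+$.

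Then $J(\hat u)-J^*\le C/(R^2I)$.

**Proof.** Take $M$ in (19) to be the derivative at $\theta$. The remainder is at most $C|\theta'-\theta|^2$ if $|\theta'-\theta|\le R$. Otherwise it is at most $C|\theta'-\theta|\le C|\theta'-\theta|^2/R$. Hence (19) holds with $\eta=C/(RI)$. □

The next result needs neither additional hypothesis.

**Theorem 4.** Fix a finite group of agents whose data satisfy Assumptions 1–4. Let the population consist of independent copies of this group, and let $b=I\beta$. For Lebesgue-almost every $\beta\in(0,\infty)^{q(N-1)}$,

$$\lim_{I\to\infty}\big(J(\hat u)-J^*\big)=0.$$

**Proof.** Let $y,y'\in\mathcal R^i$ and $r=|\lambda-\lambda'|$. The difference between $\nabla\bar v(y,\lambda)-\nabla\bar v(y,\lambda')$ and the same expression at $y'$ equals

$$\int\big[\nabla v(x,\lambda)-\nabla v(x,\lambda')\big]\big[\rho^i(x-y)-\rho^i(x-y')\big]\,dx.$$

By (13), its norm is at most $C|y-y'|$ times the integral of $\kappa_r(\cdot,\lambda)$ over a fixed ball. That integral is at most $Cr$, as one sees by integrating $\mathbf E\kappa_r(y+w,\lambda)\le Cr$ over $y$ in a larger ball. Hence $\Psi^i_n(y,\cdot)-\Psi^i_n(y',\cdot)$ is $C|y-y'|$-Lipschitz.

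Choose a countable dense subset of each $\mathcal R^i$. By Rademacher's theorem, outside a null set $\mathcal N$ of vectors $\theta$, all the maps $\Psi^i_n(y,\cdot)$ with $y$ in these subsets are differentiable.

The map $\Theta_1(y(1),\cdot)$ from $\mathbb R^{q(N-1)}$ to itself is Lipschitz and depends on neither $I$ nor $\beta$. It therefore maps $\mathcal N$ to a null set. Fix $\beta$ outside this image. Since $\beta=\Theta_1(y(1),\theta^0)$, we have $\theta^0\notin\mathcal N$. Also, $\theta^0$ does not depend on $I$.

Given $\epsilon>0$, take a sufficiently fine finite net from each dense subset. For $y\in\mathcal R^i$, let $M$ be the derivative at $\theta^0$ associated with a nearest net point. The first paragraph gives a constant $K_\epsilon$ such that, for all $i,n,y,h$,

$$|\Psi^i_n(y,\theta^0+h)-\Psi^i_n(y,\theta^0)-Mh|\le\epsilon|h|+K_\epsilon|h|^2.$$

Fix $T\ge1$ and apply this bound at both $\theta$ and $\theta'$. We obtain (19) with

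$$R=T/\sqrt I,\qquad\eta=3\epsilon T/\sqrt I+3K_\epsilon T^2/I.$$

Theorem 3 gives $\limsup_I(J(\hat u)-J^*)\le C(\epsilon^2T^2+T^{-2})$. Let $\epsilon\to0$, and then $T\to\infty$. □

## 6. Examples

In all examples the agents are identical, $q=1$ and $U_N=0$. Costs are modified outside $\mathcal X^i$ as in Remark 1. Let $h$ be a smooth function with $h(0)=0$, $h(u)\ge u^2/2$ on $[0,\frac12]$, and $h(u)=(u-1)^2/2$ for $u\ge\frac12$.

**Example 1 (the order $1/I$ of the gap is sharp).** Let $N=2$, $p=1$, $f=0$, $y^i(1)=0$, $U=h(u)-xu$ and $\bar u=6$. Let $\rho\le2$ be smooth and supported in $[0,1]$. Assumptions 1–4 hold for $b\ge I/2$, and $J^*-D^*\ge\mathbf E[V_1-W_1]$.

At price $\lambda\in[0,1]$, agent $j$ requests $0$ if $x^j<\lambda$, and $1+x^j-\lambda$ if $x^j>\lambda$. If $x^j=\lambda$, it is indifferent between $0$ and $1$.

Call agent $i$ good if $x^i\ge1/I$, no other state is within $1/I$ of $x^i$, and at least $I/2$ states exceed $x^i$. For large $I$ this has probability at least $c$. Indeed, given that $x^i$ lies between the $1/8$ and $1/4$ quantiles, the first condition holds, the second has probability at least $(1-4/I)^{I-1}$, and the probability of the third tends to one.

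For a good $i$, let $S^i$ be the total request of the other agents at $\lambda=x^i$. Let $b\in S^i+[\frac14,\frac34]$. Then $\lambda$ maximizes $F_1$, and

$$V_1-W_1=\min_{u\text{ feasible}}\Big[\sum_jA^j+\lambda\Big(b-\sum_ju^j\Big)\Big].$$

Let $t^j$ be the distance from $u^j$ to the optimal requests of agent $j$. The definition of $h$ gives $A^j\ge\frac12\min\{(t^j)^2,1/I\}$. If the minimum above were less than $1/(128I)$, then $\sum_jt^j<1/8$ and the unused budget would be less than $1/8$. This is impossible, because $b$ is at distance at least $1/4$ from both $S^i$ and $S^i+1$.

The intervals $S^i+[\frac14,\frac34]$ of the good agents are disjoint and lie in $[I/2,2I]$. Hence $\int_{I/2}^{2I}\mathbf E[V_1-W_1]\,db\ge c$. For every large $I$, some budget in $[I/2,2I]$ therefore has $J^*-D^*\ge c/I$.

In the next two examples, the disturbance coordinates are independent and centered, have smooth densities and variance $\nu>0$, and are bounded by $1/10$.

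**Example 2 (the twist condition cannot be dropped).** Let $N=3$, $p=2$, $b(1)=2I$ and $b(2)=I$. At step 1 the cost is $h(u)$ and $f=(\chi(u),0)$, where $\chi(u)=-\cos\pi u$. At step 2 the cost is $\frac12(u-2-x_1x_2)^2$ and $f=0$. Assumptions 1–3 hold for large $\bar u$.

Every feasible policy pays at least $\frac1{2I}(I+\sum_ix^i_1x^i_2)^2$ at step 2. Taking expectations gives

$$J^*\ge\frac I2+\frac{\nu^2}2+\min_u\Big[Ih(u)+\frac\nu2\chi(u)^2\Big]=\frac I2+\frac{\nu^2}2+\frac\nu2-o(1).$$

Now consider two policies. At step 1, all agents choose $0$ in one policy and $1$ in the other. At step 2, both use

$$u^i=1+x^i_1x^i_2-\frac1I\sum_jw^j_1w^j_2.$$

Each policy costs $I/2+\nu^2/2$, and their average satisfies the budgets almost surely. Averaging their Lagrangians gives $D^*\le I/2+\nu^2/2$. Hence $\liminf_I(J^*-D^*)\ge\nu/2$.

**Example 3 (limits of constant prices).** Let $p=1$, $U=\frac12(u-x)^2$, $f=2+\epsilon(u-2)$ with $\epsilon=1/100$, $y^i(1)=2$ and $\bar u=10$. This model is linear and convex, and it satisfies Assumptions 1–4.

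For $N=2$ and $b(1)=I$, direct minimization gives $J^*=I/2+\nu/2$ and $D^c=I/2$. Thus Theorem 1 fails with $D^c$ in place of $D^*$.

Next let $N=3$, $b(1)=11I$ and $b(2)=2I$. Define

$$t=I^{-1/2}\sum_i(u^i(1)-2),\qquad t_0=I^{-1/2}\sum_iw^i(1),\qquad G=I^{-1/2}\sum_iw^i(2).$$

For $|t-t_0|\le\sqrt I$, the least conditional expected cost compatible with $t$ is

$$\varphi(t)=\tfrac12(t-t_0)^2+\tfrac12\mathbf E\big[((\epsilon t+G)^+)^2\big].$$

The event $t_0\in[-1,0]$ has probability at least $c$ for large $I$. On it, $\lambda_1(x)=0$, so Algorithm 1 chooses $t=t_0+O(I^{-1/2})$. However, the central limit theorem gives $\varphi'(t_0)\ge\epsilon\,\mathbf E(G-\epsilon)^+\ge c$, while $0\le\varphi''\le2$. Hence $\liminf_I(J(\hat u)-J^*)>0$. The exceptional set in Theorem 4 can therefore be nonempty.

## 7. Conclusion

Under Assumptions 1–4, nonlinear dynamics and nonconvex costs create a total duality gap of order at most $1/I$, and this order is attained. An algorithm that exchanges only price vectors and aggregate responses meets the budgets almost surely. For replicated populations and almost every budget, its total cost approaches the centralized optimum.

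Our constants can grow exponentially with the horizon, and we assume that the single-agent dynamic programs are solved exactly. Bounds that are uniform in the horizon, and an analysis of the one-step value updates of [1] in the nonlinear setting, remain to be obtained.

## Appendix

**Proof of Lemma 1.** For fixed disturbances, an agent's cost is a $C^2$ function of its initial state and controls, with Hessian bounded by $C$. Its gradient is given by the adjoint recursion, and conditioning that recursion on $\mathcal F_n$ gives (7). Taylor's formula proves (a).

The sets of policies are convex, and their constraints separate over steps and scenarios. By (8), a best response therefore minimizes $(\gamma^i(n)+\lambda(n))^\top u$ over $\mathcal U$ almost surely. With Assumption 3, this gives (9).

Likewise, $u^*(n)$ minimizes $\sum_i\gamma^{*i}(n)^\top u^i$ over feasible allocations. If $u^{*i}_k>0$, then $\gamma^{*i}_k\le0$, and hence $u^{*i}_k<\bar u/2$. All upper bounds are thus inactive. Resource $k$ consequently goes only to agents with the smallest $\gamma^{*i}_k$, and it is exhausted when that value is negative. This proves (c). □

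**Proof of Lemma 2.** Suppose first that $V$ is smooth, and put $\Pi=M\,\mathrm{Id}-\nabla^2V\succeq0$. Let $\rho$ be the joint density. Integration by parts gives, for every $y$,

$$\mathbf E\,\Pi_{kk}(y+w)=M+\int\partial_kV(y+w)\,\partial_k\rho(w)\,dw\le C.$$

Since $|\Pi_{kl}|\le(\Pi_{kk}+\Pi_{ll})/2$, we have $\mathbf E|\partial_k\partial_lV(y+w)|\le C$ for all $k,l$. Integrating from $y$ to $y+h$ proves (a). The general case follows by mollification, since the gradients converge boundedly and almost everywhere.

For (b), the hypothesis gives

$$t(\partial_kV(x)-P)\le\delta+Ct^2+|V(x+te_k)-V(x)-t\,\partial_kV(x)|.$$

By (a), the last term has mean at most $Ct^2$. Taking $t=\pm r$ yields $\mathbf E|P-\partial_kV(x)|\le\mathbf E\delta/r+Cr$. Now take the infimum over $r>0$. □

**Proof of Lemma 3.** We use backward induction. The function $\bar v_N$ has a Lipschitz gradient. Suppose that $\bar v_{n+1}$ does for $y\in\mathcal Y^i$. Then $Q=Q_n$ has an $M$-Lipschitz gradient with $M\le C$. With $z=\nabla_y\bar v_{n+1}(f(x,u),\lambda)$, we have $|z|\le L$, $\nabla_xQ=\nabla_xH$ and $\nabla_uQ=\nabla_uH+\lambda(n)$.

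Fix $\lambda$. Since $v-\frac M2|x|^2$ is concave, for $s>0$ we have

$$\zeta_s(x):=\frac1s\sum_k\big[2v(x)-v(x+se_k)-v(x-se_k)+Ms^2\big]\ge0.$$

At $x=y+w$, the mean of the $k$th second difference equals

$$\int[v(y+w+se_k)-v(y+w)]\,[\rho^i(w+se_k)-\rho^i(w)]\,dw\le Cs^2.$$

Hence $\mathbf E\zeta_s(y+w)\le Cs$.

Let $u$ be a minimizer at $x$, let $u'\in\mathcal U$, and put $A=A(x,u',\lambda)$. Write $P,P'$ for $\nabla_xQ$ at $u,u'$. Then

$$v(x\pm se_k)\le v(x)+A\pm sP'_k+\tfrac M2s^2,\qquad v(x\mp se_k)\le v(x)\mp sP_k+\tfrac M2s^2.$$

Adding these inequalities gives $|P-P'|\le pA/s+\zeta_s(x)$.

Suppose that $|u'-u|>s$. Moving a distance $s$ from $u'$ toward $u$ lowers $Q$ by at most $A$. Therefore

$$\nabla_uQ(u')^\top(u'-u)\le(A/s+Ms/2)|u'-u|.$$

Also $\nabla_uQ(u)^\top(u'-u)\ge0$. Assumption 4 now gives

$$|u'-u|\le C_2\big(A/s+s+\zeta_s(x)\big).$$

With $C_2\ge1$, this also holds when $|u'-u|\le s$.

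If $|x'-x|+|\lambda'-\lambda|\le r$, integrating $\nabla_uQ$ from $u$ to $u'$ gives

$$A(x,u',\lambda)\le A(x',u',\lambda')+Mr|u'-u|.\tag{21}$$

Choose $s=2C_2Mr$ and absorb the last term. This proves (b), with $\kappa_r=r+2C_2(s+\zeta_s)$.

By (12), the set of minimizers at $y+w$ has mean diameter at most $Cr$ for every $r$. It is therefore a singleton almost surely. Danskin's theorem and dominated convergence give the formula for $\nabla\bar v$. Applying (12) at $y+w$ and $y'+w$, with $r=|y-y'|+|\lambda-\lambda'|$, shows that this gradient is Lipschitz. □

**Proof of Lemma 4.** Zero consumption is always available, so $F(\lambda)\to-\infty$ as $|\lambda|\to\infty$ in the orthant. Thus a maximizer $\hat\lambda$ exists. There are supergradients $g^i$ and $\sigma\ge0$ with $\sum_ig^i+\sigma=b$ and $\hat\lambda^\top\sigma=0$.

In this proof, $k$ ranges over pairs of a step and a resource. If $\hat\lambda_k>\Lambda$, then (9) forces $g^i_k=0$ for every $i$. This contradicts $\sigma_k=0$.

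Let $\lambda\in\mathcal B$ and $\delta=\lambda-\hat\lambda$. Take an optimal policy of agent $i$ at $\hat\lambda$, with expected consumption $g$. Multiply its coordinate $k$ by $1-2c\delta_k$. For small $c$, the new policy takes values in $\mathcal U$.

By (9), the first-order change of its cost at price $\hat\lambda$ is zero. By (8) and $u_k^2\le\bar uu_k$, the remaining change is at most $Cc^2\sum_k\delta_k^2g_k$. Changing the price to $\lambda$ adds $\sum_k\delta_k(1-2c\delta_k)g_k$. For small $c$, the agent's value therefore increases by at most $\sum_k(\delta_k-c\delta_k^2)g_k$.

This bound is linear in $g$, so it holds for $g^i$. Summing gives

$$F(\lambda)-F(\hat\lambda)\le-c\sum_kb_k\delta_k^2-\sum_k\sigma_k(\delta_k-c\delta_k^2).$$

If $\sigma_k>0$, then $0\le\delta_k\le1/c$. The last sum is thus nonnegative, which proves quadratic growth and uniqueness.

For any certificate, concavity and complementarity give

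$$F(\hat\lambda)-F(\lambda)\le(e-\sigma)^\top(\hat\lambda-\lambda)\le|e|\,|\hat\lambda-\lambda|.$$

Together with quadratic growth, this proves (14).

Finally, $\lambda=\theta^+$ and $\sigma=I\theta^-$ give a certificate for $\bar F_n$ with residual $I\Theta_n(y,\theta)-b$. Inequality (14) bounds the difference of the positive parts in (15). Lipschitz continuity of $\nabla_\lambda\bar v^i_n$ then bounds the difference of the negative parts. □

The remaining proofs use *leave-one-out prices*. For $x=y+w$, let $\lambda^{(i)}$ be $\lambda_n(x)$ recomputed with $w^i$ replaced by a fixed point of its support. It is independent of $w^i$. Changing one agent changes the residual by at most $C$, so (14) gives

$$|\lambda^{(i)}-\lambda_n(x)|\le C/I.\tag{22}$$

The same bound holds when two disturbances are replaced.

**Proof of Lemma 5.** Let $\lambda=\bar\lambda_n(y)$, with slack $\sigma$, and put $\theta=\theta_n(y)$. Let $(\hat\lambda,g,\hat\sigma)$ be the given certificate at $x=y+w$.

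(a) The vectors $g_0^i=\nabla_\lambda v^i_n(x^i,\lambda)$ are bounded and independent. The residual $e=\sum_ig_0^i+\sigma-b$ has mean zero, so $\mathbf E|e|^2\le CI$. By (14),

$$\mathbf E|\hat\lambda-\lambda|^2\le C/I,\qquad0\le\phi_n(y)=\mathbf E[F_n(x,\hat\lambda)-F_n(x,\lambda)]\le C.$$

It remains to bound $\hat\sigma-\sigma=-e+\sum_i(g^i_0-g^i)$. Put $T_r=\sum_i\min\{1,\kappa^i_r(x^i,\lambda)\}$. Its mean and variance are at most $CIr$. By (13), $\sum_i|g^i-g_0^i|\le CT_r$ whenever $r\ge|\hat\lambda-\lambda|$.

Use the radii $r=2^l/I$, $l\ge0$, up to the first one exceeding the diameter of $\mathcal B$. Choosing the smallest admissible radius gives

$$\sum_i|g^i-g^i_0|\le C\Big(1+I|\hat\lambda-\lambda|+\sum_r|T_r-\mathbf ET_r|\Big).$$

The right side has $L^2$ norm at most $C\sqrt I$, because $\sum_r\sqrt r\le C$. This proves (a).

(b) Let $y$ be any point of the segment. By (13) and (22), every slope of $v^i_n$ at $(x^i,\hat\lambda)$ is within $C\kappa^i_{C/I}(x^i,\lambda^{(i)})$ of $\nabla v^i_n(x^i,\lambda^{(i)})$. Integrate first over $w^i$, and then use (22) and Lemma 3(a). For either block of any selection of slopes, we obtain

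$$\big|\mathbf E[\text{slope}]-\mathbf E\nabla\bar v^i_n(y^i,\hat\lambda)\big|\le C/I.\tag{23}$$

Applied to the $g^i$, this gives $|\mathbf E\Theta_n(y,\hat\theta)-\Theta_n(y,\theta)|\le C/I$.

Let $M^i$ be the matrices in (19), and let $\bar M$ be the average of their second blocks. Test (19) with $|\theta'-\theta|=I^{-1/2}$. Lipschitz continuity gives $\|M^i\|\le C$, and (15) gives $|\bar Mh|\ge(c-2\eta\sqrt I)|h|$. For small $c_0$, the matrix $\bar M$ therefore has a bounded inverse.

By (19) and part (a),

$$|\mathbf E\Psi^i_n(y^i,\hat\theta)-\Psi^i_n(y^i,\theta)-M^i(\mathbf E\hat\theta-\theta)|\le C\eta.$$

Averaging the second blocks yields $|\mathbf E\hat\theta-\theta|\le C(\eta+1/I)$. The first blocks then give

$$|\mathbf E\nabla_y\bar v^i_n(y^i,\hat\lambda)-\nabla_y\bar v^i_n(y^i,\lambda)|\le C(\eta+1/I).\tag{24}$$

The Lipschitz function $W_n$ dominates $F_n(\cdot,\hat\lambda)$, with equality at $x$. Wherever $W_n$ is differentiable, $h^\top\nabla_{x^i}W_n$ is therefore at least the minimum of $h^\top\nabla_xQ^i_n$ over minimizers, for every $h$. By separation, $\nabla_{x^i}W_n$ is the $x$-block of a slope.

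By Danskin's theorem, the derivative of $\bar W_n$ along the segment is given by the vectors $\nabla_y\bar v^i_n(y^i,\lambda)$. Thus (23) and (24) bound the derivative of $\phi_n$ along the segment by $C(\eta+1/I)$ per unit of $\|\cdot\|_1$-length. □

**Proof of Lemma 6.** Condition on $\mathcal F_{n-1}$ and write $x=\hat x(n)$. Let $(\hat\lambda,g,\hat\sigma)$ be a certificate with residual zero, and let $\lambda$ be the price used by the algorithm. Assumption 3 gives $\tilde u^i_k<\bar u/2$. Hence Step 4 produces a feasible control.

Let $d^i$ be the diameter of the set of all minimizers of $Q^i_n(x^i,\cdot,\lambda')$ with $|\lambda'-\hat\lambda|\le1/I$. Put $Z=1+\sum_id^i$. By (12) and (22), $\mathbf E(d^i)^2\le C\,\mathbf Ed^i\le C/I$.

For $i\ne j$, use the price that leaves out both agents. Given the other disturbances, the resulting bounds on $d^i$ and $d^j$ are independent. Thus $\mathbf E[d^id^j]\le C/I^2$, and

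$$\mathbf EZ^2\le C.\tag{25}$$

The step-$n$ block of $g^i$ is a convex combination of minimizers, so $|S+\hat\sigma(n)-b(n)|\le Z$. If resource $k$ is rescaled, then either $\hat\lambda_k(n)>0$ or $S_k>b_k(n)$. In both cases $|S_k-b_k(n)|\le Z$, and hence $|s_k-1|\le2Z/b_k(n)$. Therefore $|\hat u^i-\tilde u^i|\le CZ/I$, which proves the second estimate.

We next bound each term of (18) by $CZ^2/I$.

For the first term, $\tilde u^i_k\,\partial Q^i_n/\partial u_k=0$ at $(\tilde u^i,\lambda)$. Thus $A^i_n(x^i,\hat u^i,\lambda)\le CZ^2/I^2$. By (21), replacing $\lambda$ with $\hat\lambda$ adds at most $C(d^i+Z/I)/I$. Summing over $i$ gives the bound.

In the second term, only resources with $\hat\lambda_k(n)>0$ matter, and their unused budget is at most $Z$. It can be nonzero in two cases. Either the resource is not rescaled, in which case $\hat\lambda_k(n)\le2/I$, or the cap $2$ is active, in which case $Z\ge b_k(n)/2$. Both cases give the bound.

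For the third term, the components of $(\hat\lambda,\hat\sigma)$ after step $n$ give a certificate for $\bar F_{n+1}(\hat y(n+1),\cdot)$. Its residual has norm at most $CZ$, since $\nabla_\lambda Q^i_n$ is Lipschitz in $u$. Now apply (14).

With (25), this proves the first estimate. The same certificate and (15) give $|\theta_{n+1}(\hat y(n+1))-\hat\theta|\le CZ/I$ on the common components. Combining this with Lemma 5(a) over successive steps proves the third estimate. □

**Proof of Lemma 7.** Condition on $\mathcal F_{n-1}$. Put $h=y(n)-\hat y(n)=x(n)-\hat x(n)$ and $\ell_n=\|h\|_1$. Let $\mu=\lambda_n(x(n))$ and $\hat\lambda=\lambda_n(\hat x(n))$, with leave-one-out versions $\mu^{(i)}$ and $\hat\lambda^{(i)}$.

Start from a certificate at $\hat x(n)$ with residual zero. Keep its price and slack, and replace its supergradients by ones at $x(n)$. Apply (13) with base point $(\hat x^i,\hat\lambda^{(i)})$ and radius $|h^i|+C/I$. The new residual has conditional mean norm at most $C(\ell_n+1)$. Hence (14) gives

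$$\mathbf E[\,|\mu-\hat\lambda|\mid\mathcal F_{n-1}]\le C(\ell_n+1)/I.$$

Now set $s=(1+\sqrt{I\alpha})/I$ and

$$r^i=s+|h^i|+|\mu^{(i)}-\hat\lambda^{(i)}|+C/I.$$

This radius does not depend on $w^i(n)$. Both $(x^i,\mu)$ and the state and price used by Algorithm 1 lie within $r^i$ of the base point. By (12),

$$|u^i-\tilde u^i|\le2\kappa^i_{r^i}(\hat x^i,\hat\lambda^{(i)})+CA^i_n(x^i,u^i,\mu)/s.$$

Sum over $i$, take expectations, and use (18), (22) and Lemma 6:

$$\mathbf E\|u(n)-\hat u(n)\|_1\le C\big(Is+\mathbf E\ell_n+1+\alpha/s\big)\le C\big(\mathbf E\ell_n+1+\sqrt{I\alpha}\big).$$

By (1), $\mathbf E\ell_{n+1}$ satisfies the same bound. Since $\ell_1=0$, induction completes the proof. □
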